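# Convergence of line-search inexact Newton methods at singular limit points for generic nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard convergence theorems for inexact Newton methods with backtracking or a Wolfe line search assume that the iterates have a limit point at which the Jacobian is nonsingular. In this paper, we show that for almost every problem, any iterate sequence with bounded steps and a limit point converges, whatever the rank of the Jacobian there. "Almost every" refers to perturbations of an arbitrary $C^\infty$ system in $n$ unknowns by polynomials of degree at most $D$, where $D\ge 2n+3$. The limit is either a nonsingular solution or a singular non-solution that satisfies a curvature inequality. The result follows from three explicit conditions on the singular set, and polynomial examples show that none of the three can be omitted.

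## 1 Introduction

An *inexact Newton method* [4] for finding a zero of $F:\mathbb R^n\to\mathbb R^n$ computes at each iterate $u_k$ a vector $s_k$ such that

$$\|F(u_k)+F'(u_k)s_k\|\le\eta_k\|F(u_k)\|,\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{1.1}$$

The numbers $\eta_k$ are the *forcing terms*. In a *Newton–Krylov method*, $s_k$ comes from a Krylov solver such as GMRES. Far from a solution, the full step is unreliable, and a common *globalization* is to set $u_{k+1}=u_k+\lambda_ks_k$, with $\lambda_k>0$ chosen to reduce $\|F\|$.

The basic convergence theorems for such methods are those of Eisenstat and Walker [5] for backtracking and of Pawlowski, Shadid, Simonis, and Walker [15] for the Moré–Thuente line search [14]. According to both, a limit point with a nonsingular Jacobian is a solution and is the limit of the whole sequence.

Singular limit points do occur, however. The iterates can converge to a singular point that is not even stationary for $\|F\|$ ([16], [3]; see also [11]). They can also fail to converge: Mascarenhas [13] constructed a system of seven equations in seven unknowns on which they approach a cycle, despite exact line searches. The authors of [15, §6] suggest, without proof, that multiple limit points are peculiar to contrived problems.

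Our aim is to extend the theorem of [15] to singular limit points and, in doing so, to prove a precise form of that suggestion. Let $F_0$ be any $C^\infty$ map and let $D\ge2n+3$. We show that, for almost every polynomial map $P$ of degree at most $D$, every iterate sequence for $F=F_0+P$ that has bounded steps and a limit point converges. The exceptional set of $P$ does not depend on the starting point, the forcing terms, the linear solver, or the line-search parameters. The limit need not be a solution, but we give a condition that it must satisfy if it is not one. We also give convergence criteria for a fixed $C^2$ map.

Earlier results that allow singularity are mainly of two kinds. The first kind is local and concerns particular steps near a singular *solution* ([8], [6], [17], [12]). The second kind shows that the path of the iterates has finite length, either by assuming that the step length is bounded by a multiple of the residual decrease [5, §3] or by combining a Łojasiewicz inequality with an angle condition or a similar safeguard ([1], [18]). Neither safeguard follows from (1.1). In fact, the path can have infinite length in our setting (Example 4.1), so a different argument is needed.

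In §2, we describe the methods and recall the known theorems. The new results are stated in §3, and §4 gives examples that delimit them. Further remarks and conclusions are in §5 and §6, and the proofs of the results of §3 are in an appendix. We fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^n$, with norm $\|\cdot\|$, and set $\mathcal L(u_0)\equiv\{u:\|F(u)\|\le\|F(u_0)\|\}$.

## 2 The numerical methods

A sequence *produced* by an algorithm below is always an infinite one, with $F(u_k)\neq0$ for every $k$. Its *steps* are $d_k\equiv u_{k+1}-u_k=\lambda_ks_k$.

### 2.1 The backtracking method

The first method is that of [5], written in terms of the accumulated reduction factor $\lambda_k$.

> **Algorithm INB: Inexact Newton Backtracking Method [5]**
>
> Data: $u_0$, $\eta_{\max}\in[0,1)$, $t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$. For $k=0,1,\ldots$:
>
> 1. Find $\eta_k$ and $s_k$ satisfying (1.1), and set $\lambda_k=1$.
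> 2. While $\|F(u_k+\lambda_ks_k)\|>[1-t\lambda_k(1-\eta_k)]\|F(u_k)\|$, multiply $\lambda_k$ by some $\theta\in[\theta_{\min},\theta_{\max}]$.
> 3. Set $u_{k+1}=u_k+\lambda_ks_k$.

**Theorem 2.1 ([5], Th. 6.1)** *Let $F$ be $C^1$, and let $u_*$ be a limit point of a sequence produced by Algorithm INB. If $F'(u_*)$ is nonsingular, then $F(u_*)=0$ and $u_k\to u_*$.*

### 2.2 The Wolfe line-search method

With $\phi_k(\lambda)\equiv\frac12\|F(u_k+\lambda s_k)\|^2$, the strong Wolfe conditions are

$$\phi_k(\lambda_k)\le\phi_k(0)+\alpha\lambda_k\phi_k'(0),\qquad|\phi_k'(\lambda_k)|\le\beta|\phi_k'(0)|. \tag{2.1}$$

> **Algorithm INWL: Inexact Newton Wolfe Line-Search Method**
>
> Data: $u_0$, $\eta_{\max}\in[0,1)$, and $\alpha,\beta\in(0,1)$. For $k=0,1,\ldots$:
>
> 1. Find $\eta_k$ and $s_k$ satisfying (1.1).
> 2. Find any $\lambda_k>0$ satisfying (2.1).
> 3. Set $u_{k+1}=u_k+\lambda_ks_k$.

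This includes Algorithm INMTL of [15] whenever its Moré–Thuente search delivers (2.1).

**Theorem 2.2 ([15], Th. 2.5)** *Let $F$ be Lipschitz continuously differentiable on $\mathcal L(u_0)$, and let Algorithm INMTL produce $\{u_k\}$ with (2.1) holding for all $k$. If $F'(u_k)^{-1}$ exists and is bounded along a subsequence, then $F(u_k)\to0$. If $u_*$ is a limit point and $F'(u_*)$ is nonsingular, then $F(u_*)=0$ and $u_k\to u_*$.*

The last assertion is the one that we extend.

## 3 Results

### 3.1 The singular set

For $F$ of class $C^2$ and $\rho\ge0$, define

$$\begin{aligned}
K(u)&\equiv\ker F'(u), & V(u)&\equiv\operatorname{span}\{F''(u)(v,v):v\in K(u)\},\\
E(u)&\equiv\{x:F'(u)x\in V(u)\}, & Z_\rho&\equiv\{u:K(u)\ne\{0\},\ \|F(u)\|=\rho\}.
\end{aligned}$$

A point $u$ is a *simple fold* if $K(u)$ is spanned by one nonzero vector $v$ and $F''(u)(v,v)$ is not in the range of $F'(u)$. We call $u$ a *valley point* if $F(u)\neq0$ and

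$$\langle F(u),F''(u)(v,v)\rangle\ge0\quad\text{for some nonzero }v\in K(u).$$

A *link* is a pair $(p,q)$ of distinct points of the same set $Z_\rho$ with $q-p\in K(p)$. A *chain of length $N$* is a list of links $(p_0,p_1),\ldots,(p_{N-1},p_N)$. Points may recur in a chain.

A *tangent direction* of a set $Y$ at $p$ is a limit of vectors $(q_i-p)/\|q_i-p\|$ with $q_i\in Y\setminus\{p\}$ and $q_i\to p$. We set

$$\mathcal T(Y)\equiv\{p\in Y:\ Y\text{ has a tangent direction at }p\text{ that lies in }E(p)\}.$$

The operation $\mathcal T$ preserves inclusions, and $\mathcal T^m$ denotes its $m$th iterate.

**Assumption 3.1** (a) *For each $p\in Z_\rho$, there is a $w$ such that $\langle w,F''(p)(v,v)\rangle>0$ for all nonzero $v\in K(p)$.*

(b) *$\mathcal T^m(Z_\rho)=\emptyset$ for some $m$.*

(c) *For some $N$, there is no chain of length $N$ in $Z_\rho$.*

Informally, sufficient decrease controls all motion except that along null vectors of the Jacobian. The iterates may take long steps along such vectors, and (c) limits these. They may also oscillate with short steps whose higher-order effects add up to a slow drift. Condition (a) confines this drift to the directions in $E$, and (b) prevents it from staying in $Z_\rho$.

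### 3.2 Convergence under explicit conditions

Our theorems share the following conclusion:

$$u_k\to u_*,\qquad\sum_k\|d_k\|^2<\infty,\qquad u_*\text{ is a zero of }F\text{ or a valley point}. \tag{3.1}$$

The first concerns a single limit point.

**Theorem 3.2** *Let $u_*$ be a limit point of a sequence produced by Algorithm INB or INWL. Then (3.1) holds in each of the following cases:*

(i) *$F$ is $C^1$ and $F'(u_*)$ is nonsingular. In this case, $F(u_*)=0$.*

(ii) *$F$ is $C^2$, $u_*$ is a simple fold, no link starts at $u_*$, and the steps are bounded.*

(iii) *$F$ is a quadratic polynomial map, $u_*$ is a simple fold, and the algorithm is INWL.*

Case (i) is the known result, apart from the weaker smoothness assumption. The next theorem allows any rank deficiency and singular sets $Z_\rho$ of positive dimension.

**Theorem 3.3** *Let $F$ be $C^2$, and let $u_*$ be a limit point of a sequence produced by Algorithm INB or INWL. Suppose that Assumption 3.1(a) and (b) hold with $\rho=\|F(u_*)\|$. Then (3.1) holds in each of the following cases:*

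(i) *The steps are bounded and Assumption 3.1(c) holds.*

(ii) *$d_k\to0$.*

(iii) *$F$ is a quadratic polynomial map and the algorithm is INWL.*

Both theorems are proved in Appendices A1 and A2.

### 3.3 Convergence for almost every problem

Let $\mathcal P_D$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $D$, with Lebesgue measure. The following is our main result. It and its corollary are proved in Appendix A3.

**Theorem 3.4** *Let $F_0:\mathbb R^n\to\mathbb R^n$ be $C^\infty$, and let $D\ge2n+3$. For almost every $P\in\mathcal P_D$, the map $F=F_0+P$ has only nonsingular zeros and satisfies Assumption 3.1 for every $\rho\geq0$, with $m=N=n+1$. For each such $F$, every sequence produced by Algorithm INB or INWL that has bounded steps and a limit point $u_*$ satisfies (3.1).*

**Corollary 3.5** *With $F_0$ and $D$ as in Theorem 3.4, the following hold for almost every $P\in\mathcal P_D$ and $F=F_0+P$.*

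(i) *If $\|F_0(u)\|=o(\|u\|^D)$ as $\|u\|\to\infty$, then every sequence produced by either algorithm converges, from every starting point.*

(ii) *If $\mathcal L(u_0)$ is bounded and contains no valley point, then every sequence produced from $u_0$ by either algorithm converges to a nonsingular zero of $F$.*

With $F_0=0$, part (i) applies to almost every polynomial system of degree $D\ge2n+3$ and needs no hypothesis on the sequence. In part (ii), the level set may contain singular points. For instance, with the Euclidean norm, $F(x,y)=(x,y^2-1)$ is singular along a line but has no valley point.

## 4 The examples

We use the Euclidean norm and polynomial maps

$$F(x,y)=\big(a(y)x,\ g(y)\big),$$

where $y\in\mathbb R$, $x$ lies in $\mathbb R$ or in $\mathbb C\cong\mathbb R^2$, and $a$ and $g$ are even. All level sets in the examples are bounded. As in [13], we prescribe the iterates and then verify the line-search conditions.

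Take $r_k>0$ with $g'(r_k)>0$, and set $y_0=r_0$. Exact Newton steps with

$$\lambda_k=(r_k+r_{k+1})\,g'(r_k)/g(r_k)$$

give $y_k=(-1)^kr_k$ and $x_{k+1}=(1+\zeta_k)x_k$, where

$$\zeta_k=-\lambda_k+(r_k+r_{k+1})\,a'(r_k)/a(r_k).$$

With $r(\tau)=r_k-\tau(r_k+r_{k+1})$, we have

$$\psi_k(\tau)\equiv\phi_k(\tau\lambda_k)=\tfrac12|a(r(\tau))|^2\,|1+\tau\zeta_k|^2\,|x_k|^2+\tfrac12g(r(\tau))^2 .$$

Write $\kappa=k+k_0$. The asymptotic relations below hold as $k_0\to\infty$, uniformly in $k\ge0$. In each example, we show that

$$\frac{\psi_k(1)-\psi_k(0)}{\psi_k'(0)}\to\frac12,\qquad\frac{\psi_k'(1)}{\psi_k'(0)}\to0. \tag{4.1}$$

Given any $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$, the sequence is therefore produced by Algorithm INWL once $k_0$ is large.

In the first two examples, $a=1$, $x$ is real, and $x_0=1$. In both,

$$\sum_j\lambda_j\to0,\qquad g(r_k)\to1,\qquad\frac{g'(r_{k+1})}{g'(r_k)}\to1,\qquad g(r_{k+1})-g(r_k)=o(\lambda_k).$$

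These give $x_k=1+o(1)$, $\psi_k'(0)\sim-2\lambda_k$, and $\psi_k(1)-\psi_k(0)\sim-\lambda_k$. They also give

$$\psi_k'(1)=-\lambda_k(1-\lambda_k)x_k^2+\lambda_k\,g(r_k)g(r_{k+1})\frac{g'(r_{k+1})}{g'(r_k)}=o(\lambda_k).$$

Thus (4.1) holds.

**Example 4.1 (a path of infinite length).** Let $g=1+y^2$ and $r_k=\kappa^{-1/2}/\log\kappa$, so that $\lambda_k\sim4r_k^2$. The iterates converge to a simple fold that is not a zero, and Assumption 3.1 holds. Since $\|d_k\|\sim2r_k$, the series $\sum\|d_k\|^p$ diverges for every $p<2$. The exponent in (3.1) is thus the best possible in Theorems 3.2 and 3.3, and the valley-point alternative cannot be removed from them.

**Example 4.2 (two limit points).** Let $g=1+(y^2-1)^2$ and $r_k=1+\kappa^{-2}$, so that $\lambda_k\sim16\kappa^{-2}$. There are two limit points, $(x_\infty,\pm1)$. The set $Z_\rho$ consists of finitely many simple folds. Hence Assumption 3.1(a) and (b) hold, and only (c) fails.

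**Example 4.3 (a circle of limit points).** Let $x\in\mathbb C$ and $m\in\{2,4\}$, and take

$$a=1+\mathrm i\,y^m/m,\qquad g=1+y^{2m},\qquad r_k=\kappa^{-1/m},\qquad|x_0|^2=X\equiv\frac{m^2}{m^2-m-1}.$$

Then $\operatorname{Im}\zeta_k\sim2/\kappa$ and $\operatorname{Re}\zeta_k\sim-(4m-2/m)\kappa^{-2}$. Hence $|1+\zeta_k|^2=1+O(\kappa^{-2})$ and $|x_k|^2=X+o(1)$. The polynomial $\kappa^2[\psi_k(\tau)-\frac12(|x_k|^2+1)]$ tends coefficientwise to

$$\chi(\tau)=X\big[2\tau^2-(4m-2/m)\tau\big]+\Big(1+\frac X{2m^2}\Big)(1-2\tau)^{2m}.$$

Here $\chi'(0)=-4m(1+X)$, $\chi(1)-\chi(0)=-2m(1+X)$, and $\chi'(1)=0$, which proves (4.1).

For fixed large $k_0$, the moduli $|x_k|$ have a positive limit. The increments of $\arg x_k$ are asymptotic to $2/\kappa$, so they tend to zero and have a divergent sum. Thus $d_k\to0$, but the limit points fill the circle $Z_\rho$ in the plane $y=0$.

On this circle, $K$ is spanned by $v=(0,1)$, so there are no links. If $m=2$, then $F''(v,v)=(\mathrm ix,0)\neq0$, and only Assumption 3.1(b) fails. If $m=4$, then $F''(v,v)=0$ and $E=K$, and only (a) fails.

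## 5 Additional remarks

• *Structured problems.* Theorem 3.4 makes no assertion about almost every member of a smaller class, such as quadratic or sparse systems. For these, the relevant results are Theorems 3.2 and 3.3. Galerkin discretizations of the steady incompressible Navier–Stokes equations are quadratic, although the stabilized discretizations used in [15] are not.

• *Implementation safeguards.* Our analysis keeps the norm fixed and places no lower bound on $\lambda_k$. By (A1.2) below, a positive lower bound on the accepted $\lambda_k$ forces $F(u_k)\to0$. A code that imposes such a bound would eventually report a line-search failure on a sequence approaching a non-solution.

• *The dogleg method.* Generic convergence is much easier to obtain for the dogleg method of [15]. By [15, Th. 2.7], for $C^1$ maps its limit points are stationary points of $\|F\|$, and a nonsingular limit point is the limit of the sequence. For almost every $P$ in Theorem 3.4, all zeros are nonsingular and no two stationary points have the same positive residual norm (Appendix A3). Bounded dogleg sequences therefore converge for almost every $P$.

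## 6 Conclusions

For almost every smooth system, in the sense of Theorem 3.4, a backtracking or Wolfe inexact Newton sequence with bounded steps has at most one limit point and converges to it if it exists. No nonsingularity or angle condition is needed. For such systems, a bounded sequence can fail to reach a solution only by converging to a single valley point. The examples show that "almost every" cannot be replaced by "every," even for polynomial systems with bounded level sets and exact Newton directions.

## Appendix

### A1 Properties of the steps

Write $F_k=F(u_k)$ and $J_k=F'(u_k)$, and let $B_\epsilon(p)$ be the closed ball of radius $\epsilon$ about $p$. From (1.1),

$$\langle F_k,J_ks_k\rangle\le-(1-\eta_k)\|F_k\|^2,\qquad\|J_ks_k\|\le2\|F_k\|. \tag{A1.1}$$

For Algorithm INWL, (2.1) and (A1.1) give

$$2\alpha(1-\eta_{\max})\lambda_k\|F_k\|^2\le\|F_k\|^2-\|F_{k+1}\|^2\le2\|F_k\|\,(\|F_k\|-\|F_{k+1}\|).$$

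For Algorithm INB, the acceptance test gives $t(1-\eta_{\max})\lambda_k\|F_k\|\le\|F_k\|-\|F_{k+1}\|$. In either case, there is a constant $C$ such that

$$\|J_kd_k\|\le2\lambda_k\|F_k\|\le C\,(\|F_k\|-\|F_{k+1}\|). \tag{A1.2}$$

Thus $\|F_k\|$ decreases to a limit $\rho$, every limit point has residual norm $\rho$, and

$$e_k\equiv\sum_{j\ge k}\|J_jd_j\|\to0 .$$

For Algorithm INWL, we also have

$$\phi_k'(\lambda_k)-\phi_k'(0)\ge(1-\beta)(1-\eta_{\max})\|F_k\|^2. \tag{A1.3}$$

The first lemma is Theorem 3.2(i). Its telescoping argument is that of [5] and [15].

**Lemma A1.1** *If $F$ is $C^1$ and $u_*$ is a limit point with $F'(u_*)$ nonsingular, then $\sum\|d_k\|<\infty$, $u_k\to u_*$, and $F(u_*)=0$.*

*Proof.* Choose $\epsilon$ and $M$ with $\|F'(u)^{-1}\|\le M$ on $B_\epsilon(u_*)$, and then $k$ with $\|u_k-u_*\|+Me_k\le\epsilon$. By induction, all later iterates lie in this ball and $\sum_{j\ge k}\|d_j\|\le Me_k$. Hence $u_k\to u_*$.

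For Algorithm INB, $F(u_*)=0$ by Theorem 2.1. For Algorithm INWL, $\{s_k\}$ is bounded, so the left side of (A1.3) tends to zero. ∎

**Lemma A1.2** *If $F$ is $C^2$, $u_k\to u_*$, and $F(u_*)\ne0$, then $u_*$ is a valley point.*

*Proof.* We first find a function $f$, nonzero vectors $h_k\to0$, points $\xi_k\to u_*$, and $c>0$ such that, for large $k$,

$$f''(\xi_k)(h_k,h_k)\ge c\|J_kh_k\|. \tag{A1.4}$$

For Algorithm INWL, take $f=\frac12\|F\|^2$ and $h_k=d_k$. By the mean value theorem, $\lambda_k[\phi_k'(\lambda_k)-\phi_k'(0)]=f''(\xi_k)(h_k,h_k)$ for some $\xi_k$ between $u_k$ and $u_{k+1}$. Then (A1.4) follows from (A1.3), (A1.1), and $\|F_k\|\ge\rho>0$.

For Algorithm INB, take $f=\|F\|$, which is $C^2$ near $u_*$. By (A1.2), $\lambda_k\to0$. Hence, for large $k$, there is a last rejected value $\hat\lambda_k\le\lambda_k/\theta_{\min}$, and $h_k=\hat\lambda_ks_k\to0$. The rejection and (A1.1) give

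$$f(u_k+h_k)-f(u_k)-f'(u_k)h_k\ge(1-t)(1-\eta_{\max})\hat\lambda_k\|F_k\|.$$

Taylor's theorem and (A1.1) again yield (A1.4).

Let $v$ be a limit point of $h_k/\|h_k\|$. Dividing (A1.4) by $\|h_k\|$ shows that $F'(u_*)v=0$. Dividing it by $\|h_k\|^2$ shows that $f''(u_*)(v,v)\ge0$. Since $v\in K(u_*)$, the last quantity is a positive multiple of $\langle F(u_*),F''(u_*)(v,v)\rangle$ for either choice of $f$. ∎

**Lemma A1.3** *Let $F$ be quadratic, let the algorithm be INWL, and let the condition in Assumption 3.1(a) hold at $p$. If $u_k\to p$ or $u_{k+1}\to p$ along a subsequence of indices $k$, then $d_k\to0$ along that subsequence.*

*Proof.* Set $a_k=J_kd_k$, $b_k=\frac12F''(d_k,d_k)$, and

$$\psi_k(\tau)=\phi_k(\tau\lambda_k)=\tfrac12\|F_k+\tau a_k+\tau^2b_k\|^2.$$

Expanding this quartic gives

$$\psi_k'(1)+\psi_k'(0)-2[\psi_k(1)-\psi_k(0)]=\langle a_k,b_k\rangle+\|b_k\|^2 .$$

We have $a_k\to0$, $\psi_k'(0)=\langle F_k,a_k\rangle\to0$, $|\psi_k'(1)|\le\beta|\psi_k'(0)|$, and $\psi_k(1)-\psi_k(0)\to0$. Therefore $b_k\to0$, and also $J_{k+1}d_k=a_k+2b_k\to0$.

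If $\|d_k\|$ stayed away from zero along a further subsequence, then a limit point $v$ of $d_k/\|d_k\|$ along it would satisfy $F'(p)v=0$ and $F''(v,v)=0$. This contradicts (a). ∎

### A2 Proofs of Theorems 3.2 and 3.3

Here $F$ is $C^2$. The next lemma bounds the oscillation of the iterates near a singular point. It also shows that, in the limit, they cannot travel from $p$ to another point of a suitable set $Y$ without leaving a fixed ball.

**Lemma A2.1** *Let $p\in Z_\rho$ satisfy the condition in Assumption 3.1(a).*

(i) *There is an $M_1$ such that, for each $\delta>0$ and all sufficiently small $\epsilon>0$, the following hold whenever $u_k,\ldots,u_l\in B_\epsilon(p)$:*

$$\sum_{j=k}^{l-1}\|d_j\|^2\le M_1\big(\|F_l-F_k\|+e_k\big), \tag{A2.1}$$

$$\operatorname{dist}\big(F_l-F_k,V(p)\big)\le\delta M_1\big(\|F_l-F_k\|+e_k\big)+2e_k. \tag{A2.2}$$

(ii) *If $p\in Y\setminus\mathcal T(Y)$, then all sufficiently small $\epsilon>0$ have the following property. Suppose that $k_i,l_i\to\infty$, $u_{k_i}\to p$, and $u_{l_i}\to q\in Y$. If all iterates with indices between $k_i$ and $l_i$ (inclusive, in either order) lie in $B_\epsilon(p)$, then $q=p$.*

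*Proof.* (i) Let $\Pi$ be the orthogonal projector onto $K(p)$, and let $H=F''(p)$. Choose $M$ with $\|x-\Pi x\|\le M\|F'(p)x\|$ for all $x$. By (a), there are a unit vector $w$ and $\mu>0$ with $\frac12\langle w,H(v,v)\rangle\ge4\mu\|v\|^2$ on $K(p)$. We may assume that $\delta\le\mu$.

For $u,u+d\in B_\epsilon(p)$, put $\omega=\|F'(u)d\|$. Uniformly as $\epsilon\to0$,

$$\|d\|\,\|d-\Pi d\|\le M\|d\|\big(\omega+\|F'(u)-F'(p)\|\,\|d\|\big)=o(1)\,(\omega+\|d\|^2).$$

A bound of the same form therefore holds for $\|d\|^2-\|\Pi d\|^2=\|d-\Pi d\|^2$ and for the norm of

$$H(d,d)-H(\Pi d,\Pi d)=H(d-\Pi d,\,d+\Pi d).$$

For small $\epsilon$, we obtain $\|d\|^2\le2\|\Pi d\|^2+\omega$ and, by Taylor's theorem,

$$\big\|F(u+d)-F(u)-\tfrac12H(\Pi d,\Pi d)\big\|\le2\omega+\delta\|d\|^2. \tag{A2.3}$$

It follows that

$$\langle w,F(u+d)-F(u)\rangle\ge4\mu\|\Pi d\|^2-2\omega-\delta\|d\|^2\ge\mu\|d\|^2-(2+2\mu)\omega .$$

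Summing over the steps from $u_k$ to $u_l$ gives (A2.1) with $M_1=(2+2\mu)/\mu$. Since $H(\Pi d,\Pi d)\in V(p)$, summing (A2.3) then gives (A2.2).

(ii) There is a $c>0$ such that, for all $q\in Y$ near $p$,

$$\operatorname{dist}\big(F(q)-F(p),V(p)\big)\ge c\|q-p\|.$$

Otherwise, $Y$ would have a tangent direction $x$ at $p$ with $F'(p)x\in V(p)$, contrary to $p\notin\mathcal T(Y)$. Let $L$ be a Lipschitz constant for $F$ near $p$, and choose $\delta$ with $\delta M_1L<c$. For small $\epsilon$, passing to the limit in (A2.2) gives $c\|q-p\|\le\delta M_1L\|q-p\|$. Hence $q=p$. ∎

If $u_k\to u_*$, then the rest of (3.1) follows from Lemma A1.1 when $F'(u_*)$ is nonsingular, and from (A2.1) and Lemma A1.2 when it is singular. For the remainder of A2, we therefore suppose that $\{u_k\}$ *does not converge* and seek a contradiction. By Lemma A1.1, all limit points then lie in $Z_\rho$.

Call $(p,q)$ a *jump* if $p\ne q$ and $(u_{k_i},u_{k_i+1})\to(p,q)$ for some $k_i\to\infty$. Since $J_kd_k\to0$, every jump is a link. We also use the following property of a limit point $p$:

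**(B)** If $k_i\to\infty$ and $u_{k_i}\to p$, then $\{u_{k_i+1}\}$ and $\{u_{k_i-1}\}$ are bounded.

This holds if the steps are bounded. It also holds under the hypotheses of Lemma A1.3, in which case no jump starts or ends at $p$.

#### Proof of Theorem 3.2(ii) and (iii)

Let $v$ span $K(u_*)$. Condition (a) holds at $u_*$ with $w=F''(u_*)(v,v)$. Since $V(u_*)$ meets the range of $F'(u_*)$ only at zero, $E(u_*)=K(u_*)$.

The adjugate of $F'(u_*)$ is $v\ell^T$, where $\ell\neq0$ and $\ell^TF'(u_*)=0$. The derivative of $\det F'$ at $u_*$ along $v$ is thus $\ell^TF''(u_*)(v,v)\ne0$. Because $\det F'$ vanishes on $Z_\rho$, we conclude that $u_*\notin\mathcal T(Z_\rho)$.

Take $\epsilon$ as in Lemma A2.1(ii) with $Y=Z_\rho$, and so small that infinitely many iterates lie outside $B_\epsilon(u_*)$. Let $u_{k_i}\to u_*$, and let $m_i\ge k_i$ be the first index with $u_{m_i+1}\notin B_\epsilon(u_*)$. Every limit point of $\{u_{m_i}\}$ lies in $Z_\rho$, so the lemma gives $u_{m_i}\to u_*$. By (B), a jump starts at $u_*$. This is impossible in both cases. ∎

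#### Proof of Theorem 3.3

In all three cases, (B) holds at every limit point, and there is an $N$ such that no chain of length $N$ consists of jumps. Indeed, there are no jumps at all in cases (ii) and (iii). By Assumption 3.1(b), each limit point $p$ has a *depth*, defined as the unique $j\ge0$ with $p\in\mathcal T^j(Z_\rho)\setminus\mathcal T^{j+1}(Z_\rho)$.

We show that the sequence can leave or reach a limit point only by a jump.

*Claim.* Let $\sigma\in\{1,-1\}$. Suppose that $k_i,l_i\to\infty$, $\sigma k_i<\sigma l_i$, $u_{k_i}\to p$, and $u_{l_i}\to q\ne p$. Then, after passing to a subsequence in $i$, there are indices $m_i$ such that

$$\sigma k_i\le\sigma m_i<\sigma l_i,\qquad u_{m_i}\to p,\qquad u_{m_i+\sigma}\to p'\ne p .$$

We prove the claim for both signs together, by strong induction on the depth $j$ of $p$. Take $\epsilon<\|q-p\|$ as in Lemma A2.1(ii) with $Y=\mathcal T^j(Z_\rho)$. Starting at $k_i$ and changing the index by $\sigma$ at a time, let $m_i^0$ be the last index before the iterates first leave $B_\epsilon(p)$. For large $i$, we have $\sigma k_i\le\sigma m_i^0<\sigma l_i$. By compactness and (B), we may assume that

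$$u_{m_i^0}\to q_0,\qquad u_{m_i^0+\sigma}\to p',\qquad\|p'-p\|\ge\epsilon .$$

If $q_0=p$, the claim holds with $m_i=m_i^0$.

If $q_0\neq p$, then $q_0\notin Y$ by Lemma A2.1(ii). Thus $q_0$ has depth less than $j$, which in particular cannot happen when $j=0$. Apply the induction hypothesis at $q_0$, with the sign $-\sigma$ and the indices $m_i^0$ and $k_i$ in place of $k_i$ and $l_i$. Subtracting $\sigma$ from the resulting indices gives, along a subsequence, indices $m_i^1$ with

$$\sigma k_i\le\sigma m_i^1<\sigma m_i^0,\qquad u_{m_i^1+\sigma}\to q_0,\qquad u_{m_i^1}\to q_1\ne q_0 .$$

If $q_1=p$, the claim holds with $m_i=m_i^1$ and $p'=q_0$. Otherwise, the iterates between $k_i$ and $m_i^1$ still lie in $B_\epsilon(p)$, so $q_1$ also has depth less than $j$, and we repeat the construction.

The points $q_0,q_1,\ldots$ form a chain of jumps, in this order if $\sigma=-1$ and in reverse order if $\sigma=1$. The construction must therefore stop, and it stops only when some $q_\nu$ equals $p$. This proves the claim.

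Now let $p$ be any limit point, with $u_{k_i}\to p$. Choose a ball about $p$ that omits infinitely many iterates, and let $l_i$ be the first index after $k_i$ at which the sequence is outside it. By compactness of the ball and (B), a subsequence of $\{u_{l_i}\}$ converges to some $q\ne p$. By the claim, a jump starts at $p$.

The end of this jump is again a limit point. Starting from $u_*$, we thus obtain chains of jumps of every length, which is a contradiction. ∎

### A3 Proof of Theorem 3.4

Measuring genericity by polynomial perturbations follows [10]. The successive refinement of strata in Step 4 is modeled on the Thom–Boardman construction [7, Ch. VI], with $E$ in place of the kernel. "Smooth" means $C^\infty$. We use two standard results.

**(T)** *Parametric transversality* [9, Ch. 2, §3]. Let $X$ be a smooth manifold, let $G:X\times\mathcal P_D\to\mathbb R^b$ be smooth, and suppose that $G(x,\cdot)$ is affine and onto for each $x$. If $W\subset\mathbb R^b$ is a smooth submanifold, then $G(\cdot,P)$ is transversal to $W$ for almost every $P$. For such $P$, the preimage of $W$ is empty or is a submanifold of the same codimension as $W$. In particular, it is empty if $\operatorname{codim}W>\dim X$.

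**(S)** *Stratification* [2, §9.1]. Given finitely many semialgebraic subsets of $\mathbb R^b$, there is a partition of $\mathbb R^b$ into finitely many connected, smooth, semialgebraic submanifolds (*strata*) such that each given set is a union of strata. Moreover, a stratum that meets the closure of another stratum has smaller dimension than that stratum.

Values and first derivatives of $P\in\mathcal P_D$ can be prescribed at any $\nu\le n+2$ distinct points $p_i$. Indeed, one can use $\sum_iA_i(u)\prod_{j\ne i}\|u-p_j\|^2$ with affine maps $A_i$, and this has degree at most $2\nu-1\le D$. Each step below discards finitely many null sets of $P$.

#### Step 1: Zeros and chains

By (T) with $G=F(u)$ and $W=\{0\}$, all zeros of $F$ are nonsingular. Thus $Z_0=\emptyset$.

A chain of length $n+1$ either has $n+2$ distinct points or contains a closed chain through $\nu$ distinct points, where $2\le\nu\le n+1$. In each case, let $X$ be the set of tuples of distinct points, and let $G$ list the values $F(p_i)$ and the vectors $F'(p_i)(p_{i+1}-p_i)$, one for each link. Each Jacobian occurs at most once and is applied to a nonzero vector, so $G(x,\cdot)$ is onto. Let $W$ require the latter vectors to vanish and the values to have equal, positive norms.

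In the first case, $\dim X=n(n+2)$ and

$$\operatorname{codim}W=n(n+1)+(n+1)=\dim X+1.$$

In the second case, $\dim X=n\nu$ and $\operatorname{codim}W=n\nu+\nu-1>\dim X$. By (T), Assumption 3.1(c) holds with $N=n+1$, simultaneously for all $\rho$.

For the dogleg remark in §5, let $G$ list the values and Jacobians at two distinct points. Stationarity at both points, together with equal positive residual norms, defines a submanifold of codimension $2n+1>2n$. Hence (T) excludes this configuration as well.

#### Step 2: Condition (a)

For a symmetric matrix $Q$, write $F''(u)[Q]=\sum_{i,j}Q_{ij}\,\partial_i\partial_jF(u)$. Then $V(u)$ is the set of all $F''(u)[Q]$ for which the range of $Q$ lies in $K(u)$.

Suppose that (a) fails at $p$. By the separation theorem, zero is in the convex hull of the compact set $\{F''(p)(v,v):v\in K(p),\ \|v\|=1\}$. Hence $F''(p)[Q]=0$ for a nonzero positive semidefinite $Q$ with range in $K(p)$. Factoring and scaling $Q$ gives linearly independent $v_1,\ldots,v_r$, with $1\le r\le n$ and $\sum_a\|v_a\|^2=1$, such that

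$$F'(p)v_a=0\quad(1\le a\le r),\qquad\sum_aF''(p)(v_a,v_a)=0 .$$

These are $nr+n$ equations on a manifold of dimension $n+nr-1$. Their left sides are affine and onto as functions of $P$, since $P'(p)$ and $P''(p)$ are arbitrary. By (T), there is no solution for almost every $P$.

#### Step 3: Exclusion of drift curves

We show that, for almost every $P$, the following system has no smooth solution $\gamma,v_1,\ldots,v_r$ on an interval with $\dot\gamma,v_1,\ldots,v_r$ linearly independent:

$$F'(\gamma)v_a=0\quad(1\le a\le r),\qquad F'(\gamma)\dot\gamma-\sum_{a=1}^r\varepsilon_aF''(\gamma)(v_a,v_a)=0. \tag{A3.1}$$

Here $0\le r\le n-1$ and $\varepsilon_a=\pm1$.

A change of parameter $\tau\mapsto h(\tau)$ preserves the form of (A3.1), provided each $v_a$ is multiplied by $|h'|^{1/2}$ and each $\varepsilon_a$ by the sign of $h'$. We may therefore assume that the interval contains $0$ and that one coordinate of $\dot\gamma$ is identically $1$. Fix this coordinate, $r$, and the signs. There are finitely many choices.

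Let $X$ be the set of Taylor coefficients at $0$ of $\gamma$ through order $n+1$ and of the $v_a$ through order $n$, subject to this normalization and to independence at $0$. Let $G$ list the Taylor coefficients through order $n$ of the left sides of (A3.1). Then $G$ has $b=(n+1)n(r+1)$ components, and

$$\dim X=n+(n+1)(n-1)+(n+1)nr=b-1 .$$

By (T), it remains to show that the linear part of $G(x,\cdot)$ is onto.

Take $\gamma$ and the $v_a$ to be the polynomials with coefficients $x$. Let $z$ range over a complement of the span of $\dot\gamma(0),v_1(0),\ldots,v_r(0)$. Then

$$\Phi(\tau,y,z)=\gamma(\tau)+\sum_ay_av_a(\tau)+z$$

is a local diffeomorphism at the origin. Given polynomials $h_0,\ldots,h_r:\mathbb R\to\mathbb R^n$, define a smooth map $H$ near $\gamma(0)$ by

$$H(\Phi(\tau,y,z))=\int_0^\tau h_0+\sum_ay_ah_a(\tau).$$

Differentiating in $\tau$ and $y_a$ at $y=0$, $z=0$ gives

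$$H'(\gamma)\dot\gamma=h_0,\qquad H'(\gamma)v_a=h_a,\qquad H''(\gamma)(v_a,v_a)=0 .$$

With $H$ in place of $F$, the left sides of (A3.1) are thus the arbitrary polynomials $h_a$ and $h_0$. Their coefficients through order $n$ do not change if $H$ is replaced by its Taylor polynomial of degree $n+2\le D$ at $\gamma(0)$. This proves surjectivity.

#### Step 4: Condition (b)

Let $j^iF(u)$ be the list of derivatives of $F$ at $u$ of orders $0$ through $i$, and let $\mathcal J^i$ be the vector space of such lists. For $i\ge2$, the spaces $K$, $V$, and $E$ are determined by a point of $\mathcal J^i$. Let $\pi:\mathcal J^{i+1}\to\mathcal J^i$ be truncation. Each $z\in\mathcal J^{i+1}$ determines a linear map $\Lambda_z:\mathbb R^n\to\mathcal J^i$, depending linearly on $z$, such that $\Lambda_z=(j^iF)'(u)$ whenever $z=j^{i+1}F(u)$.

We stratify $\mathcal J^2,\ldots,\mathcal J^{n+3}$ in turn by (S), independently of $F$. Stratify $\mathcal J^2$ so that $\dim K$, $\dim V$, and $\dim E$ are constant on each stratum. Given the strata of $\mathcal J^i$ and $z\in\mathcal J^{i+1}$, let $W$ be the stratum containing $\pi z$, and set

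$$\nu_i(z)=\dim\{x\in E(z):\Lambda_zx\in T_{\pi z}W\},$$

where $T_{\pi z}W$ is the tangent space. The level sets of $\nu_i$ are semialgebraic by the Tarski–Seidenberg theorem. Stratify $\mathcal J^{i+1}$ so that these level sets and the sets $\pi^{-1}(W)$ are unions of strata.

Since $n+3\le D$, (T) shows that, for almost every $P$, each $j^iF$ is transversal to all strata of $\mathcal J^i$. Fix such a $P$ for which Step 3 also applies. For $u\in\mathbb R^n$, let $S_i(u)$ be the preimage under $j^iF$ of the stratum containing $j^iF(u)$. Then

$$S_2(u)\supset S_3(u)\supset\cdots\supset S_{n+3}(u)$$

are $n+2$ submanifolds through $u$. Two consecutive ones have the same dimension, so some $S=S_{i+1}(u)$ is open in $S_i(u)$. By transversality,

$$\dim\big(E(p)\cap T_pS\big)=\nu_i\big(j^{i+1}F(p)\big),\qquad p\in S,$$

and the right side is constant on $S$.

Suppose that this constant is positive. The spaces $K$, $V$, $E$, and $E\cap TS$ have constant dimensions on $S$ and so form smooth vector bundles there. Integrating a nonvanishing local section of $E\cap TS$ gives a curve $\gamma$ in $S$ with $0\ne\dot\gamma\in E(\gamma)$.

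If $F'(\gamma)\dot\gamma$ vanishes identically, then (A3.1) holds with $r=0$, contrary to Step 3. Otherwise, restrict to an interval on which it never vanishes. The map $Q\mapsto F''(\gamma)[Q]$ is a surjective bundle map from the symmetric matrices with range in $K(\gamma)$ to $V(\gamma)$. Hence $F'(\gamma)\dot\gamma=F''(\gamma)[Q]$ for a smooth family $Q(\tau)$ of such matrices.

On a smaller interval, $Q$ has constant rank. Its positive and negative parts are then smooth and of constant rank, so locally $Q=\sum_a\varepsilon_av_av_a^T$ with smooth, independent $v_a\in K(\gamma)$. Since $\dot\gamma\notin K(\gamma)$, this again contradicts Step 3.

The constant is therefore zero. Since $S_{n+3}(u)\subset S$, we have

$$E(u)\cap T_uS_{n+3}(u)=\{0\}\qquad\text{for every }u\in\mathbb R^n. \tag{A3.2}$$

Let $Y_j$ be the set of $u$ for which $j^{n+3}F(u)$ lies in a stratum of codimension at least $j$. Then $Y_0=\mathbb R^n$, and $Y_{n+1}=\emptyset$ by transversality. If $p\in Y_j\setminus Y_{j+1}$, the last assertion of (S) shows that $Y_j$ coincides with $S_{n+3}(p)$ near $p$. By (A3.2), $p\notin\mathcal T(Y_j)$.

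Thus $\mathcal T(Y_j)\subset Y_{j+1}$ for each $j$, and $\mathcal T^{n+1}(Z_\rho)\subset Y_{n+1}=\emptyset$ for every $\rho$. This establishes Assumption 3.1(b). The last assertion of the theorem now follows from Theorem 3.3(i). ∎

#### Proof of Corollary 3.5

(i) Apply (T) to the homogeneous part of $P$ of degree $D$, with $X$ the unit sphere and $W=\{0\}$. Since $\dim X=n-1<n$, this part has no zero on the sphere for almost every $P$. Then $\|F(u)\|\to\infty$ as $\|u\|\to\infty$, so every $\mathcal L(u_0)$ is bounded. Every sequence produced is therefore bounded, and Theorem 3.4 applies.

(ii) The sequence lies in the compact set $\mathcal L(u_0)$, so (3.1) holds for some $u_*\in\mathcal L(u_0)$. Since $u_*$ is not a valley point, it is a zero, and it is nonsingular by Theorem 3.4. ∎
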